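# Constrained Online Learning with Foreseen Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained online convex optimization with noisy constraint values when the adversary sees the next $k$ value errors before choosing its functions. The errors are centered and sub-Gaussian, but need not be unbiased given those functions. At any fixed positive noise level and for every $0\le k\le T$, we show that the dimension-free minimax budget violation under $O(\sqrt T)$ regret is
$$\Theta\Big(\sqrt{T\log T}+\sqrt T\,\log_+^{3/2}\big(k/\sqrt T\big)\Big).$$
Foresight is therefore free up to slightly more than $\sqrt T$ rounds, and knowledge of the entire noise sequence costs exactly one factor of $\log T$. The lower bound holds for independent Gaussian errors, exact gradients, affine functions and terminal violation. The upper bound needs a new algorithm, because the LEDGER algorithm, which is optimal without foresight, can be driven to regret $\Omega(T^{3/4})$. Our algorithm restarts its balance from an average over dyadic lags and settles each multiplier after the corresponding rounds have been played.

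## 1 Introduction

In constrained online convex optimization, a learner commits to an action $x_t$, pays $\ell_t(x_t)$, and exceeds its resource allowance by $v_t=\gamma_t(x_t)$. Aggarwal (2026) considers a learner that sees only a reading $v_t+\varepsilon_t$, together with noisy gradients. That paper's LEDGER algorithm has $O(\sqrt T)$ expected regret. Its expected *budget violation*, the worst overspend on a window of rounds, has the optimal order $\sqrt{T\log T}$.

This guarantee depends on an order of moves: the functions are chosen first, and the error is drawn afterwards. A real meter need not respect that order. Its error may be driven by weather, whose forecast also moves demand, or by dither generated from a public seed. Such errors still average out over time, but the environment can anticipate them. We ask how much the order of moves is worth: *what is the optimal budget violation if the adversary sees the errors $k$ rounds ahead?*

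| Foresight | Regret | Budget violation | Reference |
|---|---|---|---|
| none | $O(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ | Aggarwal (2026) |
| $k\le\sqrt T\,e^{O(\log^{1/3}T)}$ | $O(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ | Corollary 4.2 |
| larger $k$ | $O(\sqrt T)$ | $\Theta(\sqrt T\log^{3/2}(k/\sqrt T))$ | Corollary 4.2 |
| all errors | $O(\sqrt T)$ | $\Theta(\sqrt T\log^{3/2}T)$ | Corollary 4.2 |

Table 1: Dimension-free rates in expectation, at a fixed positive noise level.

**Contributions.**

1. **A lower bound for long foresight.** Regret at most $R\ge\sqrt T$ forces violation $\Omega(\sigma\sqrt T\log^{3/2}(k/R))$ once $k/R$ is large (Theorem 3.1). Full foresight has a price even in one dimension (Proposition 3.2).
2. **A matching algorithm for every $k$.** Our ECHO algorithm attains every rate in Table 1 (Theorem 4.1). LEDGER loses its regret bound already at constant foresight (Proposition 3.3).
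3. **A guarantee without a noise model.** The full-foresight rate also holds for adversarial errors whose sum over each window $I$ has magnitude at most $\sigma\sqrt{|I|}$ (Corollary 4.3).

**Technical approach.** Foresight lets the adversary raise the learner's multiplier just before positive errors arrive, and it can do so on many time scales at once. ECHO earns a negative regret term whenever its multiplier moves on any of those scales. A dyadic decomposition shows that these terms pay for the correlation with the noise. For the lower bound, we correlate the noise with a martingale price through a discrete Hilbert transform, while hiding the correlation from the learner.

**Related work.** Exponential multipliers for adversarial constraints are due to Sinha and Vaze (2024), and dual regularization without a Slater condition to Yu, Lee and Lee (2026). The reflected, clipped balance is from Aggarwal (2026). The noise analyses in the last two papers need each error to be centered given the current multiplier, which is the property that foresight removes. Treating the noisy constraints as exact does not resolve the problem, since competing with comparators that are feasible only on average is impossible in general (Mannor et al., 2009). We know of no earlier result for foreseen value errors.

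We borrow several tools from other areas. The primal update adapts mirror-prox (Nemirovski, 2004), with a regularized inner loop as in Carmon et al. (2019). Identity (5) is a discrete form of a convexity identity for operators with memory (see Zacher, 2008). The dyadic decomposition is in the style of the Rademacher–Menshov inequality. The lower bound exploits the logarithmic growth of the triangular part of the Hilbert matrix (Kwapień and Pełczyński, 1970).

## 2 Setting

Write $[a]_+=\max\{a,0\}$ and $\log_+a=\log\max\{a,1\}$. We take the protocol of Aggarwal (2026) with unit bounds. The domain $\mathcal K\subset\mathbb R^d$ is compact and convex with diameter at most one, and $\ell_t,\gamma_t$ are convex and 1-Lipschitz. After playing $x_t$, the learner receives $\tilde p_t$, $\tilde q_t$ and $\tilde v_t=v_t+\varepsilon_t$.

Let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration. For $t\ge1$, it contains all earlier feedback, the action $x_t$, the current functions, and subgradients $p_t\in\partial\ell_t(x_t)$ and $q_t\in\partial\gamma_t(x_t)$. Given $\mathcal F_t$, the directions $\tilde p_t,\tilde q_t$ have means $p_t,q_t$ and second moments at most one.

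**Foresight.** An instance has *foresight $k$* if $\varepsilon_t$ is $\mathcal F_{t-k+1}$-measurable and
$$\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_{t-k}]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$
The functions of round $t$ may thus depend on $\varepsilon_1,\dots,\varepsilon_{t+k-1}$. The original order of moves is $k=0$, and $k=T$ reveals every error in advance. The learner knows $T$, $k$ and $\sigma>0$, but does not observe the errors.

**Comparators and metrics.** We assume that there is a *comparator*, meaning a deterministic $u\in\mathcal K$ with $\gamma_t(u)\le0$ for all $t$ almost surely. Put
$$\mathrm{Reg}_T(u)=\sum_{t\le T}(\ell_t(x_t)-\ell_t(u)),\qquad \mathrm{WCV}_T=\max_I\Big[\sum_{t\in I}v_t\Big]_+,\qquad \mathrm{CCV}_T=\Big[\sum_{t\le T}v_t\Big]_+,$$
where $I$ ranges over windows of consecutive rounds. The last two are the budget and terminal violations, and $\mathrm{CCV}_T\le\mathrm{WCV}_T$. Convexity gives
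$$v_t\le\langle q_t,x_t-u\rangle\in[-1,1].\tag{2}$$

## 3 Statistical limits with foreseen noise

Call an instance *Gaussian* if its functions are affine, its gradients are exact, and its errors are independent $N(0,\sigma^2)$. Without foresight, $O(\sqrt T)$ expected regret on all Gaussian instances on $[0,1]$ already forces $\mathbb E\,\mathrm{CCV}_T=\Omega(\sigma\sqrt{T\log T})$ on one of them (Aggarwal, 2026, Proposition 3.2 and Corollary 3.3). Appendix A proves the three results below.

### 3.1 The price of foresight

**Theorem 3.1 (Foresight lower bound).** *There are an absolute $c>0$ and a constant $\kappa_0(\sigma)$ with the following property. Let $R\ge\sqrt T$ and $\kappa_0R\le k\le T$. There is a cube of dimension at most $\sqrt T$ on which any learner with expected regret at most $R$ on all Gaussian instances of foresight $k$ has, on one such instance,*
$$\mathbb E\,\mathrm{CCV}_T\ge c\,\sigma\sqrt T\,\log^{3/2}(k/R).$$

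*Proof mechanism.* Each loss is minus a price times the constraint, and from the learner's viewpoint the price is a martingale. The constraint offsets cancel block averages of the noise, so the readings conceal their signs. The price increments are correlated with a Hilbert transform of those signs, which contributes a harmonic sum of order $\log(k/R)$. The admissible volatility of the price contributes the remaining $\sqrt{\log(k/R)}$.

**Proposition 3.2 (One dimension).** *On $[0,1]$, expected regret at most $T^{2/3}$ on all Gaussian instances of foresight $T$ forces $\mathbb E\,\mathrm{CCV}_T=\Omega(\sigma\sqrt T\log T)$ on one of them.*

### 3.2 The effect on LEDGER

**Proposition 3.3.** *There is $k_0(\sigma)$ such that, for large $T$ and $k_0\le k\le\sqrt{T/\log T}$, LEDGER has expected regret $\Omega_\sigma(\sqrt{kT\log T})$ on an instance of foresight $k$ on $[0,1]$.*

Throughout this range, the algorithm of the next section keeps both of the original rates.

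## 4 Achievable guarantees with lagged balances

### 4.1 A balance with dyadic memory

For $J\ge0$, let $\pi_j=2^{-j-1}$ for $j<J$ and $\pi_J=2^{-J}$. Then $\sum_j\pi_j=1$ and $\sum_j2^j\pi_j=J/2+1$. Let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1: One stage of ECHO**

*Input:* $\alpha,\tau,J,w_0,\bar w,\Omega$. Set $r=C_0(1+\sigma^2)(J+1)\alpha$, set $h_i=0$ for $i\le0$, and pick $z_1\in\mathcal K$. For segments $i=1,2,\dots$:

1. **Predict.** With $h^*_{i-1}=\max_{l<i}h_l$, set
$$\hat h_i=\sum_{j=0}^J\pi_jh_{i-2^j},\qquad \hat\omega_i=w_0(e^{\hat h_i}-1),\qquad \frac1{\eta_i}=\Omega+\frac{w_0e^{h^*_{i-1}}}{8\alpha}.$$
2. **Play.** Start at $z_i$ with bill $Y_i=0$. On each round, add $y_t=\mathrm{clip}(\tilde v_t,-\log T,\log T)$ to $Y_i$ and move to
$$\Pi_{\mathcal K}\big(x_t-\eta_i(\tilde p_t+\hat\omega_i\tilde q_t)-(x_t-z_i)/\tau\big).$$
End the segment after $\tau$ rounds, or earlier if $\alpha|Y_i|\ge1/4$. Call its length $n_i$.
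3. **Settle.** Set
$$b_i=\hat h_i+\alpha(Y_i-rn_i),\qquad h_i=\big[\min\{b_i,(b_i+h^*_{i-1})/2\}\big]_+,\qquad \omega_i=w_0(e^{h_i}-1).$$
4. **Move the anchor.** Summing over the segment, set $z_{i+1}=\Pi_{\mathcal K}\big(z_i-\frac{\eta_i}4\sum_t(\tilde p_t+\omega_i\tilde q_t)\big)$.
5. **Stop** if $w_0e^{h_i}\ge\bar w$.

Put $\kappa=\max\{k/\sqrt T,\log T\}$. ECHO uses two parameter settings.

| Stage | $\alpha$ | $\tau$ | $J$ | $w_0$ | $\bar w$ | $\Omega$ |
|---|---|---|---|---|---|---|
| I | $\sqrt{(\log\kappa)/T}$ | $\lfloor\sqrt T/\log^2T\rfloor$ | $\min\{J^*,\lceil\log_2(1+k/\tau)\rceil\}$ | $\log^{-2}T$ | $\kappa^4$ | $\sqrt T$ |
| II | $\sqrt{(\log T)/T}$ | $\lceil\kappa\sqrt T\rceil$ | $0$ | $1/T$ | $T^2$ | $\kappa^3\sqrt T$ |

Here, with the Stage I parameters,
$$Z=400\sigma^2\tau\log T,\qquad J^*=\big\lfloor\log_2\big(1/(64\alpha^2Z)\big)\big\rfloor.$$
ECHO begins with Stage I. If that stage stops and $\kappa\le T^{1/4}$, it runs Stage II. If its last prescribed stage stops, it plays arbitrarily thereafter.

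### 4.2 Square-root regret and optimal violation for every foresight

**Theorem 4.1.** *For $T\ge T_0(\sigma)$ and $0\le k\le T$, on every instance of foresight $k$ and for every comparator $u$, ECHO satisfies*
$$\mathbb E\,\mathrm{Reg}_T(u)\le12\sqrt T+2,\qquad \mathbb E\,\mathrm{WCV}_T=O_\sigma\Big(\sqrt{T\log T}+\sqrt T\log_+^{3/2}(k/\sqrt T)\Big).$$

Combining this with Theorem 3.1 and the bound quoted at the start of Section 3 answers our question.

**Corollary 4.2 (Minimax rate).** *Fix $\sigma>0$ and $C_R\ge13$, and require expected regret at most $C_R\sqrt T$. In the worst case over domains, the optimal expected budget violation is*
$$\Theta\Big(\sqrt{T\log T}+\sqrt T\log_+^{3/2}(k/\sqrt T)\Big),$$
*uniformly in $0\le k\le T$. The same holds for terminal violation.*

### 4.3 Proof design: what changes under foresight

The complete proof is in Appendix B. It has three ingredients.

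**Memory.** The sum of multipliers times errors no longer has mean zero. The lagged average $\hat h_i$ compensates by producing a relative-entropy gain at each lag $2^j$. Absorbing the noise with these gains requires $r$ of order $(J+1)\alpha$. The memory also slows the balance by a factor of order $J+1$.

**Late settlement.** The anchor moves with the multiplier $\omega_i$, which is computed after its segment has been played. Only the segment's total error is then weighted by $\omega_i$, so no lags shorter than a segment are needed. The price is $\Omega\gtrsim\alpha\tau^2$ in regret.

**Two stages.** Segments of length at least $k$ remove the need for long memory, but their regret cost is initially unaffordable. Stage I earns the necessary credit. It has $O(\log\kappa)$ lags, and its log-multiplier has range $O(\log\kappa)$, so it costs $O(\sqrt T\log^{3/2}\kappa)$ in violation.

### 4.4 Errors without a noise model

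**Corollary 4.3.** *Replace (1) by the assumption that the errors are arbitrary and satisfy $|\sum_{t\in I}\varepsilon_t|\le\sigma\sqrt{|I|}$ on every window $I$. Then ECHO with $k=T$ has expected regret $O(\sqrt T)$ and expected budget violation $O_\sigma(\sqrt T\log^{3/2}T)$.*

**Scope of the guarantee.** We assume sub-Gaussian value errors, whereas Aggarwal (2026) needs only finite variance at $k=0$. Direction errors need only finite variance, but they are not foreseen. The matching lower bound uses growing dimension. On $[0,1]$, our results place the full-foresight rate between $\sqrt T\log T$ and $\sqrt T\log^{3/2}T$. We have not optimized constants or $T_0$.

## 5 Conclusion

Budget control does not require errors to be drawn after the constraints are chosen. The original optimal rate survives exactly when $k\le\sqrt T\exp(O(\log^{1/3}T))$. Beyond that point the optimal violation is of order $\sqrt T\log^{3/2}(k/\sqrt T)$, so even complete foresight costs only a logarithmic factor.

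## References

V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026. Statement numbers and constants here follow the conference-submission version.

Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

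K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

R. Zacher. Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients. *Journal of Mathematical Analysis and Applications*, 2008.

## A Constructions and proofs for Section 3

### A.1 Proof of Theorem 3.1

Set
$$K=\lceil(k/R)^{1/4}\rceil,\qquad m=\lceil RK\rceil,\qquad d=\lfloor T/m\rfloor,\qquad \lambda=\sqrt{(\log K)/(2d)}.$$
For large $\kappa_0$ we have $Km\le k$, $d\ge K^3/2$, $dm\ge T/2$ and $K\ge\max\{2\sigma,16\sigma^2\}$. Use $d$ blocks of $m$ rounds, with zero functions on leftover rounds.

The domain is $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. The comparator is $u=s/(2\sqrt d)$, where $s$ is a uniform sign vector independent of the noise. Each fixed $s$ gives instances with a deterministic comparator, so uniform guarantees may be averaged over $s$.

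**Hidden signs.** Let $\xi_i$ be the sum of the errors in block $i$, divided by $\sigma\sqrt m$. Put $\beta_i=\xi_i\mathbf 1\{|\xi_i|\le1\}$. The constraint in block $i$ is
$$\gamma_t(x)=\frac{\sigma\beta_i}{\sqrt m}\big(2\sqrt d\,s_ix^{(i)}-1\big),$$
which vanishes at $u$. Its reading is
$$\tilde v_t=\langle q_t,x_t\rangle+\frac{\sigma(\xi_i-\beta_i)}{\sqrt m}+\Big(\varepsilon_t-\frac{\sigma\xi_i}{\sqrt m}\Big).$$
Let $O$ consist of the learner's seed, all $s_i\beta_i$, all $\xi_i-\beta_i$, and all residuals $\varepsilon_t-\sigma\xi_i/\sqrt m$. Given the actions, $O$ determines the constraint feedback.

Let $\chi_i=\operatorname{sign}\beta_i$, using a fresh uniform sign when $\beta_i=0$. The Gaussian residuals are independent of $\xi$, and $s_i$ masks the sign of $\beta_i$. Hence $\chi$ is uniform and independent of $O$, while $|\beta_i|$ is a function of $O$.

**Prices.** Let $A_{ji}=1/(9(i-j))$ for $0<|i-j|\le K$, and $A_{ji}=0$ otherwise. For $0<\theta\le\pi$,
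$$\Big|\sum_{l\le K}\frac{\sin l\theta}l\Big|\le1+\pi.$$
Indeed, the terms with $l\le1/\theta$ contribute at most $1$, and Abel summation bounds the rest by $\pi$. The symbol of the Toeplitz matrix $A$ therefore has modulus at most $2(1+\pi)/9<1$, so $\|A\|\le1$.

Take fresh independent standard Gaussian vectors $g,g'$, and put $X_i=\chi_i|g_i|$. Consider two worlds.

- In world $\mathsf A$, set $Y=AX+(\mathrm{Id}-AA^\top)^{1/2}g'$. Then $X$ and $Y$ are standard and jointly Gaussian, the pair is independent of $O$, and $\mathrm{Cov}(Y_j,X_i)=A_{ji}$.
- In world $\mathsf B$, draw $Y\sim N(\lambda\mathbf 1,\mathrm{Id})$ independently of everything else.

In both worlds define
$$L_i=\exp\sum_{j<i}(\lambda Y_j-\lambda^2/2),\qquad I_i=\mathbf 1\Big\{\max_{l\le i}L_l\le\frac K{2\sigma}\Big\}.$$
While $I_i=1$, use the constraint above and the loss $\ell_t=-(R/\sqrt T)L_i\gamma_t$. Afterwards, use zero functions.

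Since $\|q_t\|\le2\sigma\sqrt{d/m}\le2\sigma\sqrt T/(RK)$, all functions are 1-Lipschitz. The functions of block $i$ use errors only from blocks up to $i+K-1$, so foresight $Km\le k$ suffices.

**Change of measure.** Let $U_i=\sum_{t\in\text{block }i}\langle q_t,x_t\rangle$. The overspend in block $i$ is $I_i(U_i-\sigma\sqrt m\,\beta_i)$. The variable $I_iU_i$ is the same function of $(O,Y_{<i})$ in both worlds, and $L_i$ is the likelihood ratio of that pair. Hence $\mathbb E_{\mathsf A}[L_iI_iU_i]=\mathbb E_{\mathsf B}[I_iU_i]$. Also $\mathbb E_{\mathsf B}[I_i\beta_i]=0$. The learner's actions therefore cancel from the sum
$$\frac{\sqrt T}R\,\mathbb E_{\mathsf A}\mathrm{Reg}_T(u)+\mathbb E_{\mathsf B}\sum_tv_t=\sigma\sqrt m\;\mathbb E|\beta_1|\sum_{i=1}^d\mathbb E_{\mathsf A}[L_iI_i\chi_i].\tag{3}$$

**The harmonic gain.** In world $\mathsf B$, $(L_i)$ is a submartingale with mean at most $e^{d\lambda^2}=\sqrt K$. Doob's inequality gives $\mathbb P_{\mathsf B}(I_d=0)\le2\sigma/\sqrt K\le1/2$.

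Fix $i>K$ and tilt $\mathbb P_{\mathsf A}$ by $L_i$. Covariances are unchanged, $Y_{<i}$ acquires its $\mathsf B$-law, and $X_i$ acquires the mean
$$\mu=\frac\lambda9\sum_{l=1}^K\frac1l\le1.$$
Thus $\chi_i=\operatorname{sign}X_i$ has tilted mean at least $\mu/2$. It is independent of $I_{i-K}$, because $A_{ji}=0$ for $j<i-K$. Consequently
$$\mathbb E_{\mathsf A}[L_iI_i\chi_i]\ge\mu/4-\mathbb P_{\mathsf B}(I_{i-K}=1,\ I_i=0).$$
These probabilities sum to at most $K$, and each term of (3) with $i\le K$ is at least $-1$. Since $d\ge K^3/2$, the sum in (3) is at least
$$(d-K)\mu/4-2K\ge c'\sqrt d\,\log^{3/2}K$$
for an absolute $c'>0$. The regret term in (3) is at most $\sqrt T$, and $dm\ge T/2$. Enlarging $\kappa_0$ finishes the proof. ∎

### A.2 Proof of Proposition 3.2

We apply the second-moment test of Aggarwal (2026) at many scales. Set $K=\lfloor\frac1{16}\log_2T\rfloor$, $n=\lfloor T/K\rfloor$ and $\mu=\sigma\sqrt{(\log T)/(8n)}$. Phase $l\le K$ has $n$ rounds and loss $-4^{l-K}x$. Leftover rounds have zero functions.

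In world $\mathsf B$, the constraint in phase $l$ is $\mu2^lx$. In world $\mathsf A_j$ it is $\mu2^l(x-2^{-j})$, and all functions vanish after phase $j$. Through phase $j$, the actions in the two worlds are the same function of the seed and of $o_t=\tilde v_t-\mu2^lx_t$. The likelihood ratio $d\mathbb P_{\mathsf B}/d\mathbb P_{\mathsf A_j}$ of these observations has second moment
$$\exp\Big(n\mu^2\sigma^{-2}\sum_{l\le j}4^{l-j}\Big)\le T^{1/6}$$
under $\mathsf A_j$.

Let $F_j(o)$ be the regret against $2^{-j}$ through phase $j$, averaged over the seed. Then $F_j\le\frac43W_j$, where $W_j=n2^j4^{-K}\ge nT^{-1/8}$.

An adversary with full foresight can compute $F_j$ before play. It can run $\mathsf A_j$ when $F_j>0$ and use zero functions otherwise. The regret guarantee therefore implies $\mathbb E_{\mathsf A_j}[F_j]_+\le T^{2/3}$. By Cauchy–Schwarz, for large $T$,
$$\mathbb E_{\mathsf B}F_j\le\big(T^{1/6}\cdot\tfrac43W_jT^{2/3}\big)^{1/2}\le W_j/2.$$
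With $X_l=\mathbb E_{\mathsf B}\sum_{t\in\text{phase }l}x_t\ge0$, this gives $\sum_{l\le j}4^lX_l\ge n2^{j-1}$. Multiplying by $2^{-j}$ and summing over $j$ yields $\sum_l2^lX_l\ge nK/4$. Hence $\mathbb E_{\mathsf B}\mathrm{CCV}_T\ge\mu nK/4=\Omega(\sigma\sqrt T\log T)$. ∎

### A.3 Proof of Proposition 3.3

This subsection uses LEDGER's notation. With $\alpha=\sqrt{\log(eT)}/(64\sqrt{(1+\sigma^2)T})$ and $\Phi(q)=e^{\alpha q}-\alpha q-1$, it sets
$$w_t=\Phi'(Q_{t-1}),\qquad H_t=\alpha^2+\sum_{s\le t}w_s^2,\qquad r_t=16\alpha(1+\sigma^2)+\frac{4w_t}{\sqrt{H_t}+\sqrt{H_{t-1}}}.$$
It takes a gradient step with $\tilde p_t+w_t\tilde q_t$. From $Q_0=0$, it updates $Q_t=[Q_{t-1}+\tilde v_t-r_t]_+$ whenever $|\tilde v_t|\le1/\alpha$.

Use exact gradients and independent uniform errors $\pm\min\{\sigma,1/8\}$. Fix an endpoint $u$ with $|x_1-u|\ge1/2$. Given a desired increment $\Delta Q_t\in[-\frac18,\frac18]$, set
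$$v_t=\Delta Q_t+r_t-\varepsilon_t,\qquad \gamma_t(x)=v_t\frac{x-u}{x_1-u},\qquad \ell_t=-w_t\gamma_t.$$
Then $x_t$ stays at $x_1$, and $Q$ follows the desired path. The functions are 1-Lipschitz provided $w_t\le1$ and $r_t\le1/4$.

The bound on $r_t$ holds for large $T$. If $w_t\le\alpha/20$, it follows from $H_t\ge\alpha^2$. Otherwise the preceding $\Omega(1/\alpha)$ weights are at least $w_t/2$, so $w_t/\sqrt{H_t}=O(\sqrt\alpha)$.

First raise $w_t$ deterministically to $1/2$, which takes $o(T)$ rounds. In each later complete block $t_0,\dots,t_0+k-1$, prescribe
$$w_{t_0+l}=\frac12+\frac\alpha{32}\chi\min\{l,k-l\},\qquad \chi=\operatorname{sign}\sum_{l<k}\min\{l,k-l\}\,\varepsilon_{t_0+l}.$$
Hold $w_t=1/2$ on leftover rounds. This uses foresight $k$. Since $\alpha k\le1$, it keeps $w_t\in[\frac14,\frac34]$ and $|\Delta Q_t|\le\frac18$.

The regret equals $\sum_tw_t(\varepsilon_t-r_t-\Delta Q_t)$. Khintchine's inequality gives $\mathbb E\sum_tw_t\varepsilon_t=\Omega_\sigma(\alpha T\sqrt k)$. On the other hand,
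$$\sum_tw_tr_t\le16\alpha(1+\sigma^2)T+4\sqrt{H_T}=O_\sigma(\alpha T),\qquad \sum_tw_t\Delta Q_t\le\Phi(Q_T)\le1/\alpha,$$
the latter by convexity. Taking $k_0$ large proves the claim. ∎

## B ECHO: analysis

Throughout, $T\ge T_0(\sigma)$, and $C$ denotes absolute constants that do not depend on $C_0$. After round $T$, append rounds with zero functions and zero errors until the current segment ends. A stage then has at most $2T$ rounds.

Fix one stage. Set $h_i=0$ after its last segment, and define
$$w_i=w_0e^{h_i},\qquad \hat w_i=w_0e^{\hat h_i},\qquad M=\max_iw_i,\qquad N=\sum_in_iw_i,\qquad \Delta_i=h_i^*-h_{i-1}^*.$$
Thus $\omega_i=w_i-w_0$ vanishes outside the stage. Let $s_i=\sum_{t\in\text{segment }i}\langle q_t,x_t-u\rangle$, and let $\mathrm{Reg}$ be the regret during the stage. Let $P_0$ be the probability that the stage starts. When it does not start, $M$ and all sums are taken to be zero.

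Define
$$\mathrm{kl}(x,y)=x\log\frac xy-x+y\ \ge\ (\sqrt x-\sqrt y)^2,\qquad \mathcal D=\sum_{i\in\mathbb Z}\sum_{j=0}^J\pi_j\,\mathrm{kl}(w_i,w_{i-2^j}).$$

Both parameter settings satisfy
$$\Omega\ge\max\{\sqrt T,\ 96\alpha\tau^2,\ w_0(1/\alpha+2rT)\},\qquad \alpha r\tau\le\tfrac18,\qquad \alpha\log T\le\tfrac18.\tag{4}$$
For Stage II this uses $\log T\le\kappa\le T^{1/4}$. On every segment played, $|h_i-\hat h_i|\le|b_i-\hat h_i|\le1/2$. Hence $w_i/\hat w_i\in[\frac12,2]$ and $M\le2\bar w\le2T^2$.

### B.1 The gain from memory

**Lemma B.1.** *If the stage starts, then $\sum_i\omega_iY_i\ge rN+(\mathcal D+M/2)/\alpha-\Omega$.*

*Proof.* Step 3 gives $b_i\le h_i+\Delta_i$, with equality when $\omega_i>0$. Therefore
$$\alpha\omega_i(Y_i-rn_i)=\omega_i(h_i-\hat h_i)+\omega_i\Delta_i.$$
We have $w_i(h_i-h_l)=\mathrm{kl}(w_i,w_l)+w_i-w_l$. Differences of $h$ or of $w$ at a fixed lag sum to zero over $\mathbb Z$. Hence
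$$\sum_i\omega_i(h_i-\hat h_i)=\sum_{i\in\mathbb Z}w_i(h_i-\hat h_i)=\mathcal D.\tag{5}$$
Next, $w_i\Delta_i$ is at least the increase of the running maximum of $w$. It follows that
$$\sum_i\omega_i\Delta_i\ge M-w_0-w_0\log(M/w_0)\ge M/2-w_0.$$
Finally, $\sum_in_i\omega_i\ge N-2w_0T$. Combine these bounds with (4). ∎

### B.2 Primal comparison with late settlement

**Lemma B.2.**
$$\mathbb E\Big[\mathrm{Reg}+\sum_i\omega_is_i\Big]\le10\Omega P_0+\mathbb E\Big[\frac M{4\alpha}+\frac{\mathcal D}{2\alpha}+184\alpha N\Big].$$

*Proof.* Fix a segment and drop its index. Write $z'=z_{i+1}$, $g_t=\tilde p_t+\hat\omega\tilde q_t$ and $G=\sum_t(\tilde p_t+\omega\tilde q_t)$. Let $x_t^+$ be the result of the move in step 2. Nonexpansiveness of the projection gives
$$\|x_t^+-z'\|^2\le\|x_t-z'\|^2-2\Big\langle\eta g_t+\frac{x_t-z}\tau,\,x_t-z'\Big\rangle+2\eta^2\|g_t\|^2+\frac{2\|x_t-z\|^2}{\tau^2}.$$
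Substitute $2\langle x_t-z,x_t-z'\rangle=\|x_t-z\|^2+\|x_t-z'\|^2-\|z-z'\|^2$ and sum. Since $\tau\ge2$ and $n\le\tau$,
$$\sum_t\langle g_t,x_t-z'\rangle\le\frac{\|z-z'\|^2}\eta+\eta\sum_t\|g_t\|^2-\frac1{2\eta\tau}\sum_t\|x_t-z'\|^2.\tag{6}$$
The projection in step 4 gives
$$\langle G,z'-u\rangle\le\frac2\eta\big(\|z-u\|^2-\|z'-u\|^2-\|z-z'\|^2\big).\tag{7}$$

Set $\delta=w-\hat w$ and $\theta=(1+\omega)/(1+\hat\omega)$. As $w_0\le1$, we have $\theta\in[\frac12,2]$ and $(\theta-1)^2=\delta^2/(1+\hat\omega)^2\le\delta^2/\hat w$. With $f_t=q_t-p_t$,
$$p_t+\omega q_t=\theta(p_t+\hat\omega q_t)+(\theta-1)f_t.$$
Introduce the martingale sums
$$V=\sum_t\langle p_t+\hat\omega q_t-g_t,\,x_t-u\rangle,\qquad \Xi=\sum_t(\tilde q_t-\tilde p_t-f_t).$$
Then
$$\begin{aligned}\sum_t\langle p_t+\omega q_t,x_t-u\rangle={}&\theta\sum_t\langle g_t,x_t-z'\rangle+\langle G,z'-u\rangle+(\theta-1)\sum_t\langle f_t,x_t-z'\rangle\\&+V+(\theta-1)\big(V-\langle\Xi,z'-u\rangle\big).\end{aligned}$$
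By Young's inequality, $\|f_t\|\le2$ and (4), the third term is at most
$$\frac1{4\eta\tau}\sum_t\|x_t-z'\|^2+4\eta\tau^2(\theta-1)^2\le\frac1{4\eta\tau}\sum_t\|x_t-z'\|^2+\frac{\delta^2}{24\alpha\hat w}.$$
With $B=(|V|+\|\Xi\|)/(1+\hat\omega)$, the last term is at most $|\delta|B\le\delta^2/(24\alpha\hat w)+6\alpha\hat wB^2$. Using (6) and (7), the whole expression is at most
$$\frac2\eta\big(\|z-u\|^2-\|z'-u\|^2\big)+2\eta\sum_t\|g_t\|^2+\frac{\delta^2}{12\alpha\hat w}+V+6\alpha\hat wB^2.$$

We now sum over segments and take expectations. Membership of round $t$ in a segment is $\mathcal F_t$-measurable, and $\eta,\hat w$ are known when the segment starts.

- The step sizes are nonincreasing, so the distance terms total at most $2\Omega+M/(4\alpha)$ when the stage starts.
- The gradient term has expectation at most $\mathbb E[4\eta n(1+\hat w^2)]\le\mathbb E[4n/\Omega+32\alpha n\hat w]$. Moreover $\sum_i4n_i/\Omega\le8\Omega$.
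- Orthogonality of martingale increments gives $\mathbb EV=0$ and $\mathbb E[\hat wB^2]\le10\,\mathbb E[n\hat w]$.
- We have $\delta^2\le6\hat w\,\mathrm{kl}(w,\hat w)$. Since $h\mapsto\mathrm{kl}(w,w_0e^h)$ is convex, the $\delta^2$ terms total at most $\mathcal D/(2\alpha)$.

Convexity of the losses and $\hat w\le2w$ complete the proof. ∎

### B.3 Paying for foreseen noise

In Stage I, $\alpha\tau\log T<1/4$, so every segment has exactly $\tau$ rounds. Let $E_i$ be the sum of the errors in rounds $(i-1)\tau+1,\dots,i\tau$. With the Stage I parameters, define
$$S_{ij}=\sum_{l=0}^{2^j-1}E_{i+l},\qquad Z_i=\sum_{j=0}^J2^{-j}S_{ij}^2.$$
Let $\mathcal E$ be the event that $Z_i\le Z$ for all $i\ge1$ and that $(\sum_{t\in I}\varepsilon_t)^2\le400\sigma^2|I|\log T$ for all windows $I$.

**Lemma B.3.** $\mathbb P(\mathcal E^c)\le T^{-14}$.

*Proof.* By (1) and a union bound, the window condition fails with probability at most $2T^{-198}$.

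For the other condition, the matrix $(2^{-|j-j'|/2})$ has norm below $6$. Hence (1) gives
$$\mathbb E\exp\sum_j\lambda_j2^{-j/2}S_{ij}\le\exp(3\sigma^2\tau\|\lambda\|^2).$$
As in Hsu et al. (2012), average over $\lambda\sim N(0,\mathrm{Id}/(12\sigma^2\tau))$. This gives $\mathbb E\exp(Z_i/(24\sigma^2\tau))\le2^{(J+1)/2}\le T$. Markov's inequality and a union bound over $i$ give failure probability at most $T^{2-400/24}$. ∎

On $\mathcal E$ we have $|\varepsilon_t|\le\log T-1$, so (2) implies
$$v_t+\varepsilon_t\le y_t\le\langle q_t,x_t-u\rangle+\varepsilon_t.\tag{8}$$

We also use an elementary inequality. If $x,y,c>0$ and $c|S|\le1/2$, then
$$(x-y)S\le\mathrm{kl}(x,y)/c+2cS^2\min\{x,y\}.\tag{9}$$
To see this, put $a=|\sqrt x-\sqrt y|$ and write $|x-y|=a^2+2a\sqrt{\min\{x,y\}}$. Bound $a^2|S|$ by $a^2/(2c)$ and apply Young's inequality to the other term.

**Lemma B.4.** *In either stage,*
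$$\mathbb E\sum_i\omega_i(Y_i-s_i)\le\mathbb E\Big[\frac{\mathcal D}{2\alpha}+C\sigma^2(J+1)\alpha N\Big]+\Omega P_0+1.$$

*Proof.* We derive pathwise bounds on $\mathcal E$ and then take unrestricted expectations. Apart from the nonnegative $\mathrm{kl}$ terms, both sides of these bounds have $L^2$ norm $O_\sigma(T^5)$. By Lemma B.3 and Cauchy–Schwarz, this step costs at most $1$. On $\mathcal E$, (8) bounds $Y_i-s_i$ by the total error in segment $i$.

*Stage I.* Sums run over $1\le i\le\lceil T/\tau\rceil$. From $S_{i,j+1}=S_{ij}+S_{i+2^j,j}$ we obtain
$$2^{-j}\sum_i\omega_iS_{ij}-2^{-j-1}\sum_i\omega_iS_{i,j+1}=2^{-j-1}\sum_i(w_i-w_{i-2^j})S_{ij}.$$
Telescoping in $j$ gives
$$\sum_i\omega_iE_i=\sum_{j<J}\pi_j\sum_i(w_i-w_{i-2^j})S_{ij}+2^{-J}\sum_i\omega_iS_{iJ}.$$
On $\mathcal E$, the choice $J\le J^*$ ensures $2^J\alpha^2Z_i\le1/64$, and hence $\alpha|S_{ij}|\le1/8$. Put $X_i=S_{iJ}+2^{J+1}\alpha Z_i$, so that $\alpha|X_i|\le1/4$. Applying (9) with $c=2\alpha$ yields
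$$\sum_i\omega_iE_i\le\frac1{2\alpha}\sum_{j<J}\sum_i\pi_j\,\mathrm{kl}(w_i,w_{i-2^j})+2^{-J}\sum_i\omega_iX_i+2\alpha w_0\sum_iZ_i.\tag{10}$$

Suppose first that $J=J^*$. Then $J+1\ge\frac12\log T$, and
$$2^{-J}|X_i|\le32\alpha Z\le C\sigma^2(J+1)\alpha\tau.$$
The middle term of (10) is thus at most $C\sigma^2(J+1)\alpha N$, pathwise.

Suppose instead that $J<J^*$, and write $i'=i-2^J$. On $\mathcal E$ we have $2^{-J}X_i^2\le3Z_i$. Using (9) at the remaining lag $2^J$ gives
$$2^{-J}\omega_iX_i\le\frac{\pi_J}{2\alpha}\mathrm{kl}(w_i,w_{i'})+\omega_{i'}\big(2^{-J}S_{iJ}+14\alpha Z_i\big)+12\alpha w_0Z_i.$$
Here $(2^J-1)\tau\ge k$, so $\omega_{i'}$ is $\mathcal F_{(i-1)\tau+1-k}$-measurable. Given that field, $S_{iJ}$ has mean zero and $Z_i$ has mean at most $(J+1)\sigma^2\tau$. The middle terms therefore have total expectation at most $14\sigma^2(J+1)\alpha\,\mathbb EN$.

In both cases, the terms containing $w_0$ total at most $14\alpha w_0Z\lceil T/\tau\rceil=o(\sqrt T)$ on $\mathcal E$.

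*Stage II.* Now $J=0$ and $\tau\ge k$. Let the segments be $[a_i,a_{i+1})$ for $1\le i\le m$, and set $a_{m+2}=a_{m+1}$. Summation by parts gives
$$\sum_{i\le m}\omega_i\sum_{a_i\le t<a_{i+1}}\varepsilon_t=\sum_{i=1}^{m+1}(w_i-w_{i-1})\sum_{t\ge a_i}\varepsilon_t.$$
The part with $t\ge a_{i+1}+\tau$ has mean zero, because its total coefficient on $\varepsilon_t$ is bounded and $\mathcal F_{t-\tau}$-measurable. What remains is $\sum_i(w_i-w_{i-1})F_i$, where $F_i=\sum_{a_i\le t<a_{i+1}+\tau}\varepsilon_t$.

On $\mathcal E$ we have $F_i^2\le800\sigma^2\tau\log T=o(\alpha^{-2})$. By (9) with $c=4\alpha$, the remaining sum is at most
$$\frac{\mathcal D}{4\alpha}+8\alpha\sum_iF_i^2\min\{w_{i-1},w_i\}.$$

Call a segment *short* if $n_l<\tau$, and put $W=\sum_{l\text{ short}}w_l$. Let $G_l=\sum_{a_l+\tau\le t<a_l+3\tau}\varepsilon_t$. For $i=1$ and $i=m+1$, the minimum above equals $w_0$. For other $i$, if neither segment $i-1$ nor segment $i$ is short, then $F_i=G_{i-1}$ and the minimum is at most $2w_{i-2}$. So on $\mathcal E$,
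$$\sum_iF_i^2\min\{w_{i-1},w_i\}\le2\sum_{l\le m}w_{l-1}G_l^2+C\sigma^2\tau(\log T)(w_0+W).$$
When segment $l$ starts, $w_{l-1}$ is known and none of the errors in $G_l$ has been foreseen. Hence
$$\mathbb E\sum_{l\le m}w_{l-1}G_l^2\le2\sigma^2\tau\,\mathbb E\sum_{l\le m}w_{l-1}\le4\sigma^2\,\mathbb E[N+\tau W].$$

It remains to bound $W$. A short segment has $|b_l-h_{l-1}|\ge1/8$, so either $h_l=0$ or $|h_l-h_{l-1}|\ge1/16$. In the latter case $w_l\le C\,\mathrm{kl}(w_l,w_{l-1})$. Thus $W\le C\mathcal D+2Tw_0=C\mathcal D+2$. Since $\alpha\tau\log T=o(1/\alpha)$, the terms involving $W$ and $w_0$ contribute at most $\mathcal D/(4\alpha)+\Omega$ when the stage starts. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.3

Choose $C_0$ so that $rN$ dominates the $N$ terms in Lemmas B.2 and B.4. Combining those lemmas with Lemma B.1 cancels $\mathcal D$. For each stage, this leaves
$$\mathbb E\Big[\mathrm{Reg}+\frac M{4\alpha}\Big]\le12\Omega P_0+1.\tag{11}$$

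**Regret.** If Stage II starts, then Stage I ended with
$$\frac M{4\alpha}\ge\frac{\kappa^4}4\sqrt{\frac T{\log\kappa}}\ge12\kappa^3\sqrt T.$$
This pays for the term $12\Omega P_0$ of Stage II. If the last prescribed stage stops, its $M/(4\alpha)$ exceeds $T$ and pays for all remaining rounds. Adding (11) over the stages gives $\mathbb E\,\mathrm{Reg}_T(u)\le12\sqrt T+2$.

**Budget violation.** Within a stage, $0\le h_i\le\Lambda:=\log(2\bar w/w_0)$. For any run of consecutive segments, the inequality $b_i\le h_i+\Delta_i$ gives
$$\alpha\sum_i(Y_i-rn_i)\le\sum_j\pi_j\sum_i(h_i-h_{i-2^j})+\sum_i\Delta_i\le(J/2+2)\Lambda.$$
A running bill has magnitude at most $1/(2\alpha)$, so a partial segment contributes at most $1/\alpha$. Every window $I$ within a stage therefore satisfies
$$\sum_{t\in I}y_t\le\frac{2+(J/2+2)\Lambda}\alpha+2rT.$$
In Stage I, both $J$ and $\Lambda$ are $O(\log\kappa)$, and this bound is $O_\sigma(\sqrt T\log^{3/2}\kappa)$. In Stage II it is $O_\sigma(\sqrt{T\log T})$.

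A general window meets each stage in a single window. On $\mathcal E$, (8) shows that passing from $y_t$ to $v_t$ adds at most $20\sigma\sqrt{T\log T}$.

These bounds cover all rounds unless $\mathcal E$ fails or the last prescribed stage stops. By (11), $\mathrm{Reg}\ge-T$ and Markov's inequality, the latter event has probability at most
$$4\alpha(T+12\Omega+1)/\bar w=O(\alpha).$$
Since $\mathrm{WCV}_T\le T$, the two exceptional events contribute $O(\sqrt{T\log T})$. Finally,
$$\log^{3/2}\kappa\le\log_+^{3/2}(k/\sqrt T)+(\log\log T)^{3/2},$$
which proves Theorem 4.1. ∎

For Corollary 4.3, the choice $k=T$ prescribes Stage I alone, with $J=J^*$. In that case the argument uses (1) only to control $\mathcal E^c$. Under the corollary's hypothesis, $Z_i\le(J+1)\sigma^2\tau\le Z$ and the window condition holds, so $\mathcal E$ is certain. ∎
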